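# Tight worst-case bounds for approximating matrix powers by element-wise sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Li and Cheng approximate PageRank by keeping about $s$ entries of an $n\times n$ matrix $A$, and state an error bound of order $k\sqrt{n/s}\,\|A\|_F^k$ for the $k$th power. We show that the best worst-case error is $(\Theta(\sqrt{n/s})\,\|A\|_F)^k$, for $s$ between a constant multiple of $n$ and $n^2/10$. One reweighted subset of the entries attains this bound for all $k$ at once, for every real matrix, normal or not. Choosing a new subset at each step cannot improve on it. For graphs with equal out-degrees and $\delta\le1/10$, error $\delta^k$ at every walk length $k$ takes $\Theta(\min\{n^2,n^{3/2}/\delta\})$ edges in the worst case. For a transition matrix $P$ and a uniform teleport vector, $O(n\|P\|_F^2+n\log(1/\epsilon))$ entries preserve PageRank within $\epsilon$ in $L_1$ for all damping factors simultaneously. The main new tool is a subspace of small codimension on which all powers of a matrix are small. The results concern sample size, not running time.

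**Keywords** PageRank · Element-wise sampling · Matrix power · Lower bounds

## 1 Introduction

PageRank is a weighted sum of the powers of a transition matrix, applied to a teleport vector. A sparse matrix with nearly the same powers can therefore stand in for the graph. Liu, Li and Cheng [14] build two methods on this observation. *Direct sampling* selects and reweights matrix entries once, while *adaptive sampling* draws a new sample, of a different size, in each iteration. Their analysis adds up the errors of the individual steps, so the error relative to $\|A\|_F^k$ grows with the exponent $k$.

We ask how small this error can be made when the entries and their weights are chosen as well as possible. The answer is that the errors of the steps can be made to multiply. With $s$ entries, the usual error of one step is of order
$$\theta=\|A\|_F\sqrt{n/s}.$$
For an absolute constant $C$ and every $s\ge C^2n$, we construct a single sample $B$ such that
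$$\|B^k-A^k\|_2\le(C\theta)^k\qquad\text{for all }k\ge1. \tag{1}$$
Conversely, for $n\le s\le n^2/10$ there is a matrix for which every product of $k$ samples of size $s$ has error at least $(\theta/7)^k$. In this range, error $\epsilon\|A\|_F^k$ therefore costs $\Theta(n\epsilon^{-2/k})$ entries, whereas the bound in [14] asks for order $k^2n\epsilon^{-2}$.

For a transition matrix, the right side of (1) tends to zero once $C\theta<1$, however slowly the chain mixes. We determine, up to constants, how many edges such decay requires on regular graphs. In the same regime, the PageRank error for a given teleport vector is exponentially small in $s/n$, uniformly in the damping factor. Independent sampling does not achieve (1): on the complete graph, its error stays of order $\sqrt{n/s}$ or more at every power.

Section 2 fixes notation and reviews earlier work. Section 3 describes the sampling method. Section 4 states the upper and lower bounds, and Section 5 compares them with independent sampling. Section 6 concludes, and all proofs are in the Appendix.

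## 2 Related work

### 2.1 PageRank and sampled matrix powers

Matrices are real. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|A|$ for the entrywise absolute value, and $J_n$ for the $n\times n$ all-ones matrix. A *sample* of $A$ is a matrix $B$ with $B_{ij}=w_{ij}A_{ij}$ and $w_{ij}\ge0$. The *size* of a matrix is its number of nonzero entries.

Graphs have no parallel edges and no vertices of out-degree zero. Loops are allowed and contribute one to the degree. Stochastic matrices have unit column sums. Thus the transition matrix has $P_{ij}=1/d_j$ for each edge $j\to i$, where $d_j$ is the out-degree, and $\|P\|_F^2=\sum_j1/d_j$. For a damping factor $0\le c<1$ and a probability vector $v$, PageRank is
$$\pi_P(c,v)=(1-c)\sum_{k\ge0}c^kP^kv. \tag{2}$$

The samples in [14] follow Achlioptas and McSherry [1]. Each entry is kept independently with a probability $p_{ij}$ determined by its magnitude, and is then divided by $p_{ij}$. For samples $B_i$ with budgets $s_i$, Theorems 3 and 4 of [14] state that
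$$\|B_1\cdots B_k-P^k\|_2=O\Big(\|P\|_F^k\sum_{i=1}^k\sqrt{n/s_i}\Big). \tag{3}$$
Their Theorem 5 inserts (3) into (2). The derivation uses $\|B_i\|_F\le\|P\|_F$, which fails in general, since $\mathbb E\|B_i\|_F^2=\sum P_{jl}^2/p_{jl}$. We use (3) only as a benchmark.

### 2.2 Sparsification methods

#### 2.2.1 Approximating one step

The bounds of [1] for $k=1$ were refined in [7,8]. Batson, Spielman and Srivastava [6] obtained spectral sparsifiers of linear size, and Reis and Rothvoss [15] recovered them by repeated partial coloring. Jambulapati, Reis and Tian [11] and Lau, Wang and Zhou [13] added exact linear constraints. We use the following result.

**Matrix partial coloring** ([13, Theorem 1.1]). *There are absolute constants $C_0>0$ and $0<\kappa\le1$ with the following property. Let $M_1,\dots,M_m$ be positive semidefinite $p\times p$ matrices with $\sum_iM_i\preceq I$, and let $\mathcal H\subseteq\mathbb R^m$ be a subspace of dimension at least $4m/5$. Then one can find, in deterministic polynomial time, a vector $x\in\mathcal H\cap[-1,1]^m$ with at least $\kappa m$ coordinates equal to $\pm1$ and with $\|\sum_ix_iM_i\|_2\le C_0\sqrt{p/m}$.*

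Lemma 2 below is a routine consequence, obtained by the iteration used in [13,15].

#### 2.2.2 Approximating all powers

The closest guarantees for all powers come from unit-circle approximation [2] and singular-value approximation [3] of Eulerian graphs. Anand [4] gives singular-value sparsifiers of optimal size. For a doubly stochastic matrix, these notions keep the error of every power at $O(\epsilon)$. They allow eigenvalues inside the unit disc to move, and so they do not give decay at a prescribed rate. Indeed, error $\delta^k$ for all $k$ forces every eigenvalue of modulus above $\delta$ to be kept exactly, together with its eigenvectors (see the proof of Theorem 5).

Babecki, Steinerberger and Thomas [5] study subgraphs of undirected graphs that keep the lowest Laplacian eigenpairs exactly, and they exhibit graphs that admit no such sparsification. Our lower bound for regular graphs is a rigidity argument of the same kind. For non-normal matrices, keeping eigenpairs does not by itself control the powers, because of transient growth. Handling that case is the main step in proving (1).

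## 3 Constrained sampling methods

The method places the sampling error in directions that all later and earlier multiplications by $A$ suppress. We first find these directions and then show how to sample within them.

### 3.1 A subspace on which all powers are small

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$. By the inequality of arithmetic and geometric means,
$$g_r:=(\sigma_1\cdots\sigma_r)^{1/r}\le\|A\|_F/\sqrt r. \tag{4}$$
Horn's product inequality [10] gives $\sigma_r(A^k)\le g_r^k$. Each power is therefore small on some subspace of codimension $r-1$. That subspace depends on $k$, and intersecting over all $k$ may leave nothing. The next lemma provides one subspace for every power.

**Lemma 1** *For every $n\times n$ matrix $A$ and $1\le r\le n$, there is a subspace $S\subseteq\mathbb R^n$ of codimension at most $r-1$ such that*
$$\|A^kx\|_2\le(2g_r)^k\|x\|_2\qquad\text{for all }x\in S\text{ and }k\ge0.$$

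The proof compares determinants on the two sides of a discrete Lyapunov inequality. Estimates for Lyapunov equations are a classical subject [12], but we do not know of this statement in the literature. Algorithm 1 finds the subspace.

```
Algorithm 1: Decaying_Subspace(A, r)
  if g_r = 0 then return ker A;
  T ← A / (2 g_r);
  X ← invariant subspace of T for the eigenvalues of modulus < 1;
  Q ← the quadratic form Σ_{k≥0} ‖T^k x‖² on X (solve a Lyapunov equation);
  return the span of the eigenvectors of Q with eigenvalue ≤ 2
```

### 3.2 Sampling under linear constraints

Requiring all columns of the error to lie in $S$ amounts to at most $n(r-1)$ linear equations. A sample of size $s$ can satisfy order $s$ equations with no loss in the order of its one-step error.

**Lemma 2** *There is an absolute constant $C_1$ with the following property. Let $A$ be an $n\times n$ matrix, let $s\ge C_1^2n$, and fix at most $s/5$ homogeneous linear equations on $n\times n$ matrices. Then $A$ has a sample $B$ of size at most $s$ such that $B-A$ satisfies the equations and*
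$$\|B-A\|_2\le C_1\big\||A|\big\|_2\sqrt{n/s}.$$

Algorithm 2 combines the two lemmas. It reserves half of the equations for other uses, such as keeping a matrix stochastic.

```
Algorithm 2: Constrained_Direct_Sampling(A, s, 𝓛)
  Input: matrix A; budget s; a set 𝓛 of at most s/10 homogeneous equations
  r ← ⌈s/(20n)⌉;
  S ← Decaying_Subspace(A, r);  S' ← Decaying_Subspace(Aᵀ, r);
  add to 𝓛: the columns of B − A lie in S, and its rows lie in S';
  return the sample B given by Lemma 2
```

We assume exact arithmetic. The algorithm uses dense eigenvalue computations and $O(\log n)$ partial colorings, so it is a way to compress a matrix and is not meant to speed up a single PageRank computation.

## 4 Theoretical analysis of sampling methods

From now on $C=C_1+9$. If $s>n^2$, all the error guarantees below hold trivially with $B=A$.

### 4.1 Direct sampling for matrix power

**Theorem 3** *Let $A$ be an $n\times n$ matrix and let $C^2n\le s\le n^2$. Put*
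$$r=\lceil s/(20n)\rceil,\qquad\rho=2g_r,\qquad\eta=C_1\big\||A|\big\|_2\sqrt{n/s}.$$
*Algorithm 2 returns a sample $B$ of size at most $s$ such that $B-A$ satisfies the equations in $\mathcal L$ and, for every $k\ge1$,*
$$\|B^k-A^k\|_2\le(\rho+\eta)^k-\rho^k\le\Big(C\|A\|_F\sqrt{n/s}\Big)^k. \tag{5}$$

No assumption is made on symmetry, spectral gaps or the conditioning of eigenvectors.

### 4.2 Limits of adaptive sampling for matrix power

The first part of the next theorem shows that (5) is tight for each exponent separately, even if a different sample is allowed at each step. The second part allows factors that have nothing to do with the entries of $A$.

**Theorem 4**

*(a) Let $n\le s\le n^2/10$. There is a nonzero nonnegative $n\times n$ matrix $A$ such that, for every $k\ge1$ and all samples $B_1,\dots,B_k$ of $A$ of size at most $s$ each,*
$$\|B_1\cdots B_k-A^k\|_2\ge\Big(\tfrac17\|A\|_F\sqrt{n/s}\Big)^k.$$

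*(b) Let $k\ge1$ and $s\ge n$ be integers with $s':=s\,(1+(\log_2n)/k)\le n^2/50$. There is a nonzero nonnegative $n\times n$ matrix $A$ such that*
$$\|B_1\cdots B_k-A^k\|_2\ge\Big(\tfrac1{512}\|A\|_F\sqrt{n/s'}\Big)^k$$
*for all $n\times n$ matrices $B_1,\dots,B_k$ whose distinct members have total size at most $s$.*

Part (b) covers the power $B^k$ of an arbitrary matrix of size $s$. For $k\ge\log_2n$ we have $s'\le2s$, so new positions and new signs can improve only the constant in (5).

### 4.3 Sample size for regular graphs

For a transition matrix, (5) gives decay only when $s$ exceeds a multiple of $n\|P\|_F^2$. This requirement is necessary in the worst case, already for unweighted undirected graphs.

**Theorem 5**

*(a) Let $P$ be the transition matrix of a directed graph on $n$ vertices in which every out-degree is $d$, and let $0<\delta<1$. Then $P$ has a stochastic sample $B$ of size*
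$$O\big(\min\{nd,\ n^2/(d\delta^2)\}\big)$$
*with $\|B^k-P^k\|_2\le\delta^k$ for all $k\ge1$.*

*(b) Let $4\le d\le n$ and $0<\delta\le1/10$. There is an undirected regular graph on $n$ vertices, of degree between $d/16$ and $d$, such that every matrix $B$ with $\limsup_k\|B^k-P^k\|_2^{1/k}\le\delta$ has size at least*
$$\tfrac1{3200}\min\{nd,\ n^2/(d\delta^2)\}.$$

The two terms cross at $d=\sqrt n/\delta$. Below this degree, a constant fraction of the edges may be needed. Above it, denser graphs need fewer edges. Maximizing over $d$ gives $\Theta(\min\{n^2,n^{3/2}/\delta\})$ for $\delta\le1/10$.

### 4.4 Error analysis of PageRank approximation

For one fixed pair $(c,v)$, PageRank is kept exactly by a sample of size $2n$: apply Carathéodory's theorem to the equations $\mathbf 1^TB=\mathbf 1^T$ and $B\pi_P=P\pi_P$. We therefore ask one sample to serve many pairs.

**Theorem 6** *Let $P$ be stochastic, let $v_0$ be a probability vector, and suppose that $\delta:=C\|P\|_F\sqrt{n/s}\le1/2$. Then $P$ has a stochastic sample $B$ of size at most $s$ such that, for all $0\le c<1$ and all probability vectors $v$,*
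$$\|\pi_B(c,v)-\pi_P(c,v)\|_2\le4C\,c(1-c)\sqrt{n/s}\,\|P\|_2\|v\|_2, \tag{6}$$
$$\|\pi_B(c,v_0)-\pi_P(c,v_0)\|_2\le\delta^{s/(20n)}\|v_0\|_2. \tag{7}$$
*In particular, for uniform $v_0$ the $L_1$ error is at most $\delta^{s/(20n)}$ for every $c$.*

The bound (6) tends to zero as $c\to1$. By (7), a sample of size $O(n\|P\|_F^2+n\log(1/\epsilon))$ gives $L_1$ error $\epsilon$ for the uniform teleport vector and all damping factors. The next theorem gives a lower bound for each estimate.

**Theorem 7**

*(a) Let $P=J_n/n$, $s\ge n$ and $0\le c\le1-2s/n^2$. For every stochastic matrix $B$ of size at most $s$, some coordinate vector $v$ satisfies*
$$\|\pi_B(c,v)-\pi_P(c,v)\|_2\ge\tfrac12c(1-c)\sqrt{n/s}.$$

*(b) Let $n=rt$ for integers $r,t$, let $s=nr/2$, and let $2\le F\le\sqrt{\min\{r,t\}}$. There is an unweighted directed graph on $n$ vertices with $\|P\|_F\le F$ such that, for uniform $v$, every stochastic matrix $B$ of size at most $s$ satisfies*
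$$\sup_{0\le c<1}\|\pi_B(c,v)-\pi_P(c,v)\|_1\ge\Big(\tfrac1{36}F\sqrt{n/s}\Big)^{4s/n}.$$

Take the parameters of (b) with $CF\sqrt{n/s}\le1/2$. Over graphs with $\|P\|_F\le F$, the best worst-case $L_1$ error is then $(F\sqrt{n/s})^{\Theta(s/n)}$.

## 5 Comparison with independent sampling

We compare the methods on the complete graph with loops, $P=J_n/n$, for which $\|P\|_F=1$. All entries are equal, so any rule based on magnitudes keeps them with the same probability. An *independent sample with budget $s$* keeps each entry independently with probability $s/n^2$ and gives it the value $n/s$.

**Theorem 8** *Let $P=J_n/n$.*

*(a) Let $B$ be an independent sample with budget $s$, where $6n\ln n\le s\le n^2/2$. With probability $1-O(1/n)$, we have $\|B^k-P^k\|_2\ge\frac18\sqrt{n/s}$ for all $k\ge1$.*

*(b) Let $B_1,\dots,B_k$ be mutually independent such samples, with arbitrary budgets $0<s_i\le n^2/2$. Then $\mathbb E\|B_1\cdots B_k-P^k\|_2^2\ge n/(2s_1)$.*

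A sharper analysis of the algorithms in [14] therefore cannot yield (5). Table 1 summarizes the comparison.

**Table 1** Worst-case error of the $k$th power for $\|A\|_F=1$ and budget $s$ per factor, in the ranges of the cited theorems

| Method | Error | Source |
|---|---|---|
| Sampling of [14], stated bound | $O(k\sqrt{n/s})$ | Eq. (3) |
| Sampling of [14], drawn once | $\Omega(\sqrt{n/s})$ with high probability | Theorem 8(a) |
| Sampling of [14], redrawn each step | $\Omega(\sqrt{n/s})$ in root mean square | Theorem 8(b) |
| Algorithm 2, one sample for all $k$ | at most $(C\sqrt{n/s})^k$ | Theorem 3 |
| Any samples | at least $(\frac17\sqrt{n/s})^k$ | Theorem 4(a) |

## 6 Conclusion

Up to a constant in the base, the best worst-case error of element-wise sampling for the $k$th power is the $k$th power of the error for one step. A single sample attains it for all $k$, provided that the sampling error is confined to the subspaces of Lemma 1. This gives tight edge counts for geometric decay on regular graphs, and exponentially accurate PageRank once $s$ exceeds a large multiple of $n\|P\|_F^2$.

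Two questions remain. We do not know whether such a sample can be found in nearly linear time. For a single exponent $k=o(\log n)$ and factors that need not be samples, Theorem 4(b) leaves a gap of order $(\log n)/k$ in the budget.

## 7 Appendix

### Proof of Lemma 1

If $g_r=0$, then $A$ has rank at most $r-1$ and we take $S=\ker A$. Otherwise put $T=A/(2g_r)$, so that $\sigma_1(T)\cdots\sigma_r(T)=2^{-r}$. For $K\ge0$ define
$$W_K=\sum_{k=0}^K(T^k)^TT^k.$$
These matrices are positive definite, and
$$W_K\preceq W_{K+1}=I+T^TW_KT. \tag{8}$$

We claim that the $r$th largest eigenvalue of $W_K$ is at most $2$. Suppose not. Let the columns of $U\in\mathbb R^{n\times r}$ be orthonormal eigenvectors for the $r$ largest eigenvalues, and put $\Lambda=U^TW_KU\succeq2I$. By (8),
$$\tfrac12\Lambda\preceq\Lambda-I\preceq(TU)^TW_K(TU). \tag{9}$$
Write $TU=VR$, where $V\in\mathbb R^{n\times r}$ has orthonormal columns and $R$ is square. Since $\sigma_i(R)=\sigma_i(TU)\le\sigma_i(T)$, we have $|\det R|\le2^{-r}$. Cauchy interlacing gives $\det(V^TW_KV)\le\det\Lambda$. Taking determinants in (9) yields
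$$2^{-r}\det\Lambda\le(\det R)^2\det(V^TW_KV)\le4^{-r}\det\Lambda.$$
This contradiction proves the claim.

Hence there is an orthogonal projector $\Pi_K$ of rank $n-r+1$ with $\Pi_KW_K\Pi_K\preceq2\Pi_K$. By compactness, a subsequence of these projectors converges to an orthogonal projector $\Pi$ of the same rank. For fixed $j$ we have $W_j\preceq W_K$ whenever $K\ge j$, so $\Pi W_j\Pi\preceq2\Pi$. Every $x$ in the range of $\Pi$ therefore satisfies
$$\sum_{k\ge0}\|T^kx\|_2^2\le2\|x\|_2^2. \tag{10}$$
The term $k=0$ equals $\|x\|_2^2$, so $\|T^kx\|_2\le\|x\|_2$ for all $k$. This proves the lemma.

To justify Algorithm 1, note that (10) forces $T^kx\to0$. The range of $\Pi$ thus lies in $X$, and $Q(x)\le2\|x\|_2^2$ on it. By the min–max principle, the subspace returned has dimension at least $n-r+1$. It satisfies (10) by construction. □

### Proof of Lemma 2

Assume $A\ne0$, and put
$$a=\big\||A|\big\|_2,\qquad\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$
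Then $\|\hat A\|_2\le\||\hat A|\|_2=a$. The Neumann series shows that $y=(2aI-|\hat A|)^{-1}\mathbf 1$ has positive entries, and $|\hat A|y\le2ay$ entrywise. For each nonzero $A_{ij}$ define
$$z_{ij}=\sqrt{\frac{y_{n+j}}{y_i}}\;e_i+\operatorname{sgn}(A_{ij})\sqrt{\frac{y_i}{y_{n+j}}}\;e_{n+j},\qquad M_{ij}=\frac{|A_{ij}|}{6a}\,z_{ij}z_{ij}^T.$$
We have $\sum M_{ij}=(D+\hat A)/(6a)$, where $D$ is diagonal with $D_{ll}=(|\hat A|y)_l/y_l\le2a$. Hence $\sum M_{ij}\preceq I/2$. For any weights $w$, the upper right block of $M(w)=\sum w_{ij}M_{ij}$ has entries $w_{ij}A_{ij}/(6a)$.

Start with all weights equal to one. While the number $m$ of nonzero weights exceeds $s$, perform the following round.

1. Let $\mathcal H$ consist of the vectors $x$, indexed by the nonzero weights, for which the matrix $(x_{ij}w_{ij}A_{ij})$ satisfies the given equations. Its codimension is at most $s/5\le m/5$.
2. Apply matrix partial coloring to the matrices $w_{ij}M_{ij}$ and the subspace $\mathcal H$. Replacing $x$ by $-x$ if necessary, at least $\kappa m/2$ coordinates of $x$ equal $-1$.
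3. Replace $w_{ij}$ by $(1+x_{ij})w_{ij}$.

Step 2 is valid as long as $M(w)\preceq I$. A round keeps the weights nonnegative, multiplies $m$ by at most $1-\kappa/2$, and changes $M(w)$ by at most $C_0\sqrt{2n/m}$ in norm. Every round starts with $m>s$. Summing a geometric series, the total change after any number of rounds is at most
$$C_2\sqrt{n/s},\qquad C_2=\frac{\sqrt2\,C_0}{1-\sqrt{1-\kappa/2}}.$$
Take $C_1=6C_2$. For $s\ge C_1^2n$ the total change is at most $1/6$, so by induction $M(w)\preceq I$ holds throughout.

At the end put $B_{ij}=w_{ij}A_{ij}$. Every increment satisfies the equations, so $B-A$ does too. Reading off the upper right block gives $\|B-A\|_2\le6aC_2\sqrt{n/s}$. □

### Proof of Theorem 3

The conditions on rows and columns add at most $2n(r-1)\le s/10$ equations, so Lemma 2 applies. Put $E=B-A$, and let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $S$ and $S'$. Then $E=\Pi E\Pi'$ and $\|E\|_2\le\eta$. Since $A$ and $A^T$ have the same singular values, Lemma 1 gives
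$$\|A^i\Pi\|_2\le\rho^i,\qquad\|\Pi'A^i\|_2\le\rho^i\qquad(i\ge0).$$

Expand $(A+E)^k-A^k$. For each $j\ge1$ there are $\binom kj$ terms with $j$ factors $E$, and each has the form
$$A^{i_0}EA^{i_1}\cdots EA^{i_j}=(A^{i_0}\Pi)\,E\,(\Pi'A^{i_1}\Pi)\cdots E\,(\Pi'A^{i_j}),$$
where $i_0+\dots+i_j=k-j$. Its norm is at most $\eta^j\rho^{k-j}$. Summing over the terms gives $(\rho+\eta)^k-\rho^k$.

By (4), $\rho\le2\sqrt{20}\,\|A\|_F\sqrt{n/s}\le9\|A\|_F\sqrt{n/s}$. Also $\||A|\|_2\le\|A\|_F$. Hence
$$\rho+\eta\le C\|A\|_F\sqrt{n/s}, \tag{11}$$
which completes the proof. □

### Proof of Theorem 4

For $r\le n/2$ and $Y\in[0,1]^{(n-r)\times r}$, put
$$A=\begin{pmatrix}I_r&0\\Y/\sqrt n&0\end{pmatrix},\qquad N=r(n-r)\ge rn/2.$$
Then $A^k=A$ for all $k\ge1$, and $\|A\|_F^2\le2r$. Let $Z/\sqrt n$ be the lower left block of $B_1\cdots B_k$. That block has $r$ columns, so
$$\|B_1\cdots B_k-A^k\|_2\ge\frac{\|Z-Y\|_F}{\sqrt{nr}}. \tag{12}$$

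(a) Take $r=\lceil4s/n\rceil\le5s/n\le n/2$, so that $N\ge2s$. Let all entries of $Y$ equal one. Each $B_i$ has a diagonal upper left block $D_i$ and zero right blocks. The lower left block of the product is therefore that of $B_1$, multiplied on the right by $D_2\cdots D_k$. It has at most $s\le N/2$ nonzero entries.

By (12), the error is at least $\sqrt{N/(2nr)}\ge1/2$. Since $\|A\|_F\sqrt{n/s}\le\sqrt{10}<7/2$, the claim follows.

(b) We use Warren's bound [16] in the form given in [9]: if $m\ge s$, then $m$ real polynomials of degree at most $k$ in $s$ variables realize at most $(8\mathrm ekm/s)^s$ sign patterns in $\{-,0,+\}^m$.

Take $r=\lceil24s'/n\rceil\le25s'/n\le n/2$, so that $N\ge12s'$. Put $L=2^{k+3}$, and divide $[0,1]^N$ into closed cubes of side $1/L$. Let $\bar Z$ be obtained from $Z$ by moving each entry to the nearest point of $[0,1]$. We bound the number of cubes needed to cover all possible $\bar Z$.

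Every admissible product can be described by a label in $\{1,\dots,s\}$ for each factor, a list of $s$ triples (label, row, column), and $s$ real values, some of which may be zero. There are at most $s^k(sn^2)^s\le2^{sk}n^{4s}$ choices of labels and triples.

Fix one choice. The entries of $Z$ are polynomials of degree at most $k$ in the values. The signs of the $N(L+1)$ polynomials $Z_{ij}-l/L$, $0\le l\le L$, determine a cube containing $\bar Z$. The number of sign patterns is at most
$$\big(8\mathrm ekN(L+1)\big)^s\le\big(2^{2k+9}n^2\big)^s.$$
In total, the number of cubes needed is at most
$$2^{s(3k+9+6\log_2n)}\le2^{12ks'}\le2^{kN}.$$

A Euclidean ball of radius $\sqrt N/L$ in $\mathbb R^N$ has volume at most $(\sqrt{2\pi\mathrm e}/L)^N<2^{-kN}$. The balls of this radius about the centers of those cubes thus miss some $Y\in[0,1]^N$. A cube has half-diagonal $\sqrt N/(2L)$, so this $Y$ satisfies
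$$\|Z-Y\|_F\ge\|\bar Z-Y\|_F\ge\sqrt N/(2L)$$
for every admissible product. By (12), the error is at least $2^{-k-5}\ge64^{-k}$. Since $\|A\|_F\sqrt{n/s'}\le\sqrt{50}<8$, the claim follows. □

### Proof of Theorem 5

(a) Here $\|P\|_F^2=n/d$. Put $s=\lceil C^2n^2/(d\delta^2)\rceil\ge C^2n$. If $s\ge nd$, take $B=P$. Otherwise apply Theorem 3 with the $n$ equations $\mathbf 1^T(B-P)=0$.

(b) *Rigidity.* Suppose that $\limsup_k\|B^k-P^k\|_2^{1/k}\le\delta$, and that $Px=\lambda x$ with $|\lambda|>\delta$. Then $\lambda^{-k}B^kx\to x$. Applying $B$ gives
$$Bx=\lim_k\lambda\cdot\lambda^{-(k+1)}B^{k+1}x=\lambda x.$$
So $B$ agrees with $P$ on the span of all such eigenvectors.

*Parameters.* Let $q=4^\ell$, with $\ell\ge0$, be the largest power of four not exceeding $\min\{1/(100\delta^2),\,d/4\}$. Put $t=\lfloor d/(2q)\rfloor\ge2$, so that $d/4\le qt\le d/2$. Let $r$ be the largest multiple of $q$ not exceeding $\min\{qt,\,n/(2t)\}$. This minimum is at least $q$. Using $q\ge\min\{1/(400\delta^2),\,d/16\}$ and $n\ge d$, we obtain
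$$r\ge\frac12\min\Big\{\frac d4,\frac{nq}d\Big\}\ge\frac1{800}\min\Big\{d,\frac n{d\delta^2}\Big\}. \tag{13}$$

*A quotient matrix.* The matrix $H=(J_4-2I_4)^{\otimes\ell}$ is symmetric and has entries $\pm1$. It satisfies $H^2=qI$ and $H\mathbf 1=\sqrt q\,\mathbf 1$. Hence $G=(J_q+H)/2$ is a symmetric zero-one matrix with row sums $(q+\sqrt q)/2$, and all its eigenvalues have modulus at least $\sqrt q/2$. Define
$$M=J_r+(t-1)\,I_{r/q}\otimes G.$$
Its entries lie in $\{1,t\}$. Its common row sum $d'=r+(t-1)(q+\sqrt q)/2$ satisfies
$$d/16\le qt/4\le d'\le2qt\le d.$$
On $\mathbf 1^\perp$ the term $J_r$ vanishes. Every eigenvalue of $M/d'$ therefore has modulus at least
$$\frac{(t-1)\sqrt q/2}{2qt}\ge\frac1{8\sqrt q}>\delta.$$

*The graph.* Form a component with vertices $(a,x)$, where $1\le a\le r$ and $0\le x<t$. Join $(a,x)$ and $(b,y)$ when $(x+y)\bmod t<M_{ab}$. Call the set of vertices with first coordinate $b$ cell $b$. Each vertex of cell $a$ has exactly $M_{ab}$ neighbors in cell $b$, so the component is $d'$-regular.

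Take $\lfloor n/(2rt)\rfloor\ge1$ disjoint copies. They use between $n/4$ and $n/2$ vertices. The number $n'$ of remaining vertices satisfies $n'\ge n/2\ge rt\ge d'$. Number them from $0$ to $n'-1$, and join $x$ and $y$ when $(x+y)\bmod n'<d'$. The whole graph is then $d'$-regular.

*Counting entries.* On the span of the cell indicators of one copy, $P$ acts as the symmetric matrix $M/d'$. By rigidity, $B\mathbf 1_b=P\mathbf 1_b$ for the indicator $\mathbf 1_b$ of each cell. The vector $P\mathbf 1_b$ is positive at every vertex of the copy. The row of $B$ at such a vertex must therefore have a nonzero entry in each of the $r$ cells. So $B$ has size at least $nr/4$, and (13) finishes the proof. □

### Proof of Theorem 6

We may assume $s\le n^2$. A stochastic matrix has $\|P\|_F\ge1$, so $s\ge4C^2n\ge20n$. Put $h=\lfloor s/(20n)\rfloor$, and apply Theorem 3 with the equations
$$\mathbf 1^T(B-P)=0,\qquad(B-P)P^jv_0=0\quad(0\le j<h).$$
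There are $n+nh\le s/10$ of them. The first group makes $B$ stochastic.

By (11), $\rho+\eta\le1/2$. Equations (2) and (5) give
$$\begin{aligned}\|\pi_B(c,v)-\pi_P(c,v)\|_2&\le(1-c)\sum_{k\ge1}c^k\big((\rho+\eta)^k-\rho^k\big)\|v\|_2\\&=\frac{c(1-c)\,\eta\,\|v\|_2}{(1-c\rho-c\eta)(1-c\rho)}\le4c(1-c)\,\eta\,\|v\|_2.\end{aligned}$$
Since $|P|=P$, this proves (6).

By induction, the second group of equations gives $B^kv_0=P^kv_0$ for $k\le h$. Therefore
$$\|\pi_B(c,v_0)-\pi_P(c,v_0)\|_2\le(1-c)\sum_{k>h}c^k\delta^k\|v_0\|_2\le\delta^{h+1}\|v_0\|_2,$$
which proves (7). For uniform $v_0$, use $\|v_0\|_2=n^{-1/2}$ and $\|x\|_1\le\sqrt n\,\|x\|_2$. □

### Proof of Theorem 7

(a) Some column $j$ of $B$ has a support $\Gamma$ with $|\Gamma|\le s/n$. Take $v=e_j$. Then $\pi_P=(1-c)e_j+c\mathbf 1/n$, while $\pi_B\ge(1-c)(e_j+cBe_j)$ entrywise. Hence
$$\sum_{i\in\Gamma}(\pi_B-\pi_P)_i\ge c(1-c)-\frac{cs}{n^2}\ge\frac12c(1-c).$$
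The Cauchy–Schwarz inequality gives the claim.

(b) *The graph.* Put $h=\lceil t/F^2\rceil$, so that $t/r\le h\le2t/F^2\le t/2$. Use $r$ cells with vertices $(a,x)$, $x\in\mathbb Z_t$, and write $a^+=\min\{a+1,r\}$. Give $(a,x)$ an edge to every vertex of cell $a^+$, and edges to $(b,x+1),\dots,(b,x+h)$ for each $b\ne a^+$.

Every out-degree equals $d=rh+t-h$, which lies in $[rh,2rh]$. Thus $\|P\|_F^2=n/d\le t/h\le F^2$. The number $\gamma=(t-h)/d$ satisfies
$$\frac{F^2}{8r}\le\gamma\le\frac12. \tag{14}$$

*Its PageRank.* Let $u_a$ be the uniform distribution on cell $a$, so that $v=\frac1r\sum_au_a$. Then $Pu_a=(1-\gamma)v+\gamma u_{a^+}$. It follows that
$$Pv-v=\frac\gamma r(u_r-u_1),\qquad P(u_r-u_j)=\gamma(u_r-u_{j+1})\quad(j<r).$$
Rewriting (2) as $v+\sum_{j\ge1}c^jP^{j-1}(Pv-v)$ gives
$$\pi_P(c,v)=v+\frac1r\sum_{j=1}^{r-1}(c\gamma)^j(u_r-u_j). \tag{15}$$

*Interpolation.* Let $\epsilon$ be the supremum in the theorem, and put $E=B-P$. We have
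$$cE\pi_P(c,v)=(I-cB)\big(\pi_B(c,v)-\pi_P(c,v)\big).$$
By (15), the left side is a vector polynomial $f(c)$ of degree at most $r$. Since $B$ is stochastic, $\|f(c)\|_1\le2\epsilon$ on $[0,1)$, and by continuity also at $c=1$.

Interpolate $f$ at the points $i/r$, $0\le i\le r$. Each coefficient of the Lagrange polynomial $\prod_{l\ne i}(rc-l)/(i-l)$ has modulus at most $(2r)^r/(i!\,(r-i)!)$. These bounds sum over $i$ to $(4r)^r/r!\le11^r$. So every coefficient of $f$ has $L_1$ norm at most $2\epsilon\cdot11^r$.

By (15), the vectors $Ev$ and $E(u_r-u_j)$ then have $L_1$ norm at most $2\epsilon r(11/\gamma)^r$. Since $u_j=v+\frac1r\sum_i(u_j-u_i)$, we get
$$\|Eu_j\|_1\le6\epsilon r(11/\gamma)^r\qquad\text{for all }j. \tag{16}$$

*Sparsity.* For some cell $j$, the corresponding columns of $B$ contain at most $s/r=n/2$ nonzero entries in total. Then $Bu_j$ vanishes in at least $n/2$ coordinates, whereas every coordinate of $Pu_j$ is at least $1/(2n)$. Hence $\|Eu_j\|_1\ge1/4$. Combining this with (16), the inequality $24r\le7^r$, and (14), we obtain
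$$\epsilon\ge\Big(\frac\gamma{77}\Big)^r\ge\Big(\frac{F^2n}{1232\,s}\Big)^{2s/n}\ge\Big(\frac1{36}F\sqrt{n/s}\Big)^{4s/n}.\qquad\square$$

### Proof of Theorem 8

Put $u=\mathbf 1/\sqrt n$, so that $P^k=P=uu^T$. The row sums of an independent sample with budget $s\le n^2/2$ are independent variables $1+\xi_i$, with
$$\mathbb E\xi_i=0,\qquad\tau:=\mathbb E\xi_i^2=\frac ns-\frac1n\ge\frac n{2s}.$$

(a) Let $\Delta=B^k-P$. Since $B$ commutes with $B^k$, we have $BP-PB=\Delta B-B\Delta$. Applying both sides to $u$ gives
$$\|(I-P)Bu\|_2\le2\|B\|_2\|\Delta\|_2. \tag{17}$$

By the Chernoff bound, a given row or column sum exceeds $2$ with probability at most $\exp(-s/(3n))\le n^{-2}$. So with probability at least $1-2/n$ all these sums are at most $2$, and then $\|B\|_2\le2$.

A binomial variable of variance $V\ge1$ has fourth central moment at most $3V^2+V\le4V^2$. Hence $\mathbb E\xi_i^4\le4\tau^2$. Two applications of Chebyshev's inequality show that, with probability $1-O(1/n)$,
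$$\|(I-P)Bu\|_2^2=\frac1n\sum_i\xi_i^2-\Big(\frac1n\sum_i\xi_i\Big)^2\ge\frac{3\tau}4-\frac\tau4\ge\frac n{4s}.$$
Neither event depends on $k$, and (17) gives the claim.

(b) We have $\mathbb E[B_1\cdots B_ku\mid B_1]=B_1u$. By Jensen's inequality,
$$\mathbb E\|B_1\cdots B_k-P^k\|_2^2\ge\mathbb E\|B_1u-u\|_2^2=\frac n{s_1}-\frac1n\ge\frac n{2s_1}.\qquad\square$$
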